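# The Price of Degeneracy in Sampling with Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample $r$ out of $n$ constraints of an optimization problem of combinatorial dimension $\delta$, remove $k$ of them by an arbitrary rule, and count the constraints that the solution of the remaining sample violates. Without removal, the worst-case expectation of this number is the same for degenerate and nondegenerate problems. We ask whether removal can tell the two apart.

It can, and the difference is exactly one dimension. Fix $\delta\ge2$ and let $k\to\infty$, with $r$ and $n/r$ sufficiently large in terms of $k$. We prove that the worst-case expectation is
$$\frac nr\Big(k+(1+o(1))\sqrt{2Dk\ln k}\Big),$$
where $D=\delta$ for general violator spaces and $D=\delta-1$ for nondegenerate ones. The upper bounds hold uniformly for all $n\ge r>k$, and both are attained by LP-type problems. The gap comes from a connectivity property of nondegenerate violator spaces.

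For LP-type problems, degenerate or not, we also prove a tail bound for every removal rule. It is the Campi–Garatti bound for $\delta+1$ variables, in a form for sampling without replacement. For fixed $\delta\ge2$ and $k$, it is asymptotically tight within a factor of two in the far tail. It fails for some violator spaces in every dimension $\delta\ge4$.

**Keywords and phrases** violator space, LP-type problem, degeneracy, sampling with removal

## 1 Introduction

In the analysis of geometric algorithms, degenerate inputs are usually a technicality. The corners of a square determine their smallest enclosing circle in two ways, once by each diagonal, but a small perturbation removes the ambiguity. Abstract optimization problems need not admit such a perturbation within their dimension [13]. Degenerate problems could therefore behave worse under random sampling than all nondegenerate ones.

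To be specific, let $H$ be a set of $n$ constraints, and let $V(G)$ consist of the constraints violated by the optimum subject to $G\subseteq H$. Suppose that this optimum is always determined by at most $\delta$ constraints, called a basis. The problem is nondegenerate if every set has only one basis. For a random sample $R$ of size $r$, the Sampling Lemma [9] gives $\mathbb E|V(R)|\le\delta\frac{n-r}{r+1}$. This bound covers degenerate problems, and a nondegenerate problem attains it. So here degeneracy costs nothing.

Gärtner, Lengler and Szedlák [7] study what happens if $k$ constraints are first removed from $R$ by an arbitrary rule. They bound the expected number of violators by $O(\frac nr(\delta\log n+k))$, and they give a violator space for which it is about $\frac nr(\delta+k)$. They prove a second upper bound under nondegeneracy, and leave the role of this assumption open.

We ask a quantitative question. *How much larger can the expected number of violators after removal be in a degenerate problem than in any nondegenerate problem of the same dimension?*

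The closest earlier results concern tail probabilities. Campi and Garatti [4] consider convex programs in $d$ variables with $r$ independent random constraints, and rules for which all $k$ removed constraints end up violated. They show that the violation probability exceeds $\varepsilon$ with probability at most
$$\binom{k+d-1}{k}\Pr[\operatorname{Bin}(r,\varepsilon)\le k+d-1].\tag{1}$$
For $k=0$, Calafiore [3] recently proved that all LP-type problems of dimension $\delta$ satisfy (1) with $d=\delta+1$. He also showed that $d=\delta$ does not suffice for $\delta\ge2$, with a lower bound given by a Turán density, and he derived bounds for several discarding schemes. His separation occurs at $k=0$, where the worst-case expectations agree, so it does not decide our question.

For fixed $\delta\ge2$ and $k\to\infty$, with $r$ and $n/r$ large in terms of $k$, we find the following worst-case expectations, in units of $n/r$.

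| | LP-type problems and violator spaces |
|---|---|
| nondegenerate | $k+(1+o(1))\sqrt{2(\delta-1)\,k\ln k}$ |
| general | $k+(1+o(1))\sqrt{2\delta\, k\ln k}$ |

To this precision, a degenerate problem can be as bad as a nondegenerate one of the next dimension, and no worse.

In Section 3, Theorem 6 we prove the general upper bound by standard sampling arguments. In Section 4, Theorem 10 we gain one dimension under nondegeneracy. This needs neither an objective function nor the assumption that the removed constraints are violated. Counting the possible outcomes of a removal does not explain the gain, since there can be of order $k^\delta$ of them in both classes. The reason is that nondegeneracy forces the outcomes into $O(k^{\delta-1})$ clusters. In Section 5 we prove the matching lower bounds. The main one is Theorem 13, where degeneracy lets each of the $\delta$ basis elements exploit its own fluctuation of the sample.

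In Section 6, Theorem 15 we extend Calafiore's upper bound for LP-type problems to every $k$ and every rule. We show that the extension is nearly tight in the far tail, and that it needs the objective function.

Two questions remain open. We do not know the price of degeneracy in expectation for small $k\ge1$. We also do not know whether the Turán density in Lemma 16 is the true constant.

## 2 Basics and Definitions

### 2.1 Violator Spaces and LP-type Problems

▶ **Definition 1** ([8]). A *violator space* $(H,V)$ consists of a finite set $H$ and a map $V:2^H\to2^H$ with the following properties.

1. *Consistency:* $G\cap V(G)=\emptyset$ for all $G\subseteq H$.
2. *Locality:* if $F\subseteq G$ and $G\cap V(F)=\emptyset$, then $V(G)=V(F)$.

A *basis of $G$* is an inclusion-minimal $B\subseteq G$ with $V(B)=V(G)$. The *dimension* is the largest size of a basis. The space is *nondegenerate* if each set has exactly one basis.

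Let $\mathcal V=\{V(G):G\subseteq H\}$ and $\mathcal V_j=\{U\in\mathcal V:|U|\le j\}$. A *basis for* $U\in\mathcal V$ is a minimal set $B$ with $V(B)=U$. The axioms give
$$V(G)=U\iff G\cap U=\emptyset\text{ and }G\text{ contains a basis for }U.\tag{2}$$
The bases for $U$ are the bases of $H\setminus U$. In a nondegenerate space there is thus only one, which we call $B_U$.

The *restriction* to $S\subseteq H$ is the violator space $(S,\,G\mapsto V(G)\cap S)$. For $F\subseteq G$, the equality $V(F)=V(G)$ is equivalent to $G\cap V(F)=\emptyset$. Hence subsets of $S$ have the same bases in the restriction as in $(H,V)$.

▶ **Definition 2.** An *LP-type problem* is a map $\omega$ from $2^H$ to a totally ordered set such that for all $F\subseteq G\subseteq H$ and $h\in H$,

1. $\omega(F)\le\omega(G)$, and
2. if $\omega(F)=\omega(G)<\omega(G\cup\{h\})$, then $\omega(F)<\omega(F\cup\{h\})$.

As in [8], we require the second condition at every value, including the smallest. Then $V(G)=\{h:\omega(G\cup\{h\})>\omega(G)\}$ defines a violator space. For $F\subseteq G$, we have $V(F)=V(G)$ if and only if $\omega(F)=\omega(G)$.

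### 2.2 Sampling with Removal

Throughout, $n=|H|$, the set $R$ is a uniformly random $r$-subset of $H$, and
$$p=r/n,\qquad \lambda=\sqrt{k\ln k}.$$
A *rule* $P_k$ removes $k<r$ elements from $R$. We write $V_{P_k}(R)$ for the violator set of what remains.

▶ **Definition 3.** $W_k(R)=\max\{|V(G)|:G\subseteq R,\ |V(G)\cap R|\le k\}$.

By consistency, $|V_{P_k}(R)|\le W_k(R)$ for every rule. If the dimension is at most $\delta$ and $r\ge k+\delta$, some rule attains equality. It takes a maximizing $G$, removes $V(G)\cap R$, and spends the remaining removals outside a basis of $G$. By (2), the resulting violator set is $V(G)$.

Asymptotic notation in Sections 3–5 refers to $k\to\infty$. It may depend on $\delta$ and on other parameters declared fixed, but not on $n$, $r$ or the space.

### 2.3 Tail Inequalities

Let $Z$ be hypergeometric, binomial or Poisson, with mean $\mu\le m$. The Chernoff bounds [10, Section 2.1] give, for $0<y\le m$,
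$$\Pr[Z\le\mu-y]\le e^{-y^2/(2m)},\qquad \Pr[|Z-\mu|\ge y]\le2e^{-y^2/(3m)}.\tag{3}$$
If $Z$ is Poisson with mean $u\to\infty$ and $y=\Theta(\sqrt{u\ln u})$, then
$$\Pr[Z\le u-y]\ge e^{-(1+o(1))y^2/(2u)}.\tag{4}$$
Indeed, by Stirling's formula each integer $u-x$ with $y\le x\le y+\sqrt u$ has probability $(1+o(1))(2\pi u)^{-1/2}e^{-x^2/(2u)}$.

## 3 An Upper Bound for Violator Spaces

In this section, $(H,V)$ is any violator space of dimension at most $\delta$, where $\delta\ge1$. The two lemmas adapt the arguments of Clarkson and Shor [6] and of Chazelle and Friedman [5]. We sum over violator sets instead of bases, so degeneracy causes no difficulty.

A *$q$-sample* contains each constraint independently with probability $q$. Let $\beta_U(q)$ be the probability that it contains a basis for $U$. Since these bases avoid $U$, (2) gives
$$\sum_{U\in\mathcal V}\beta_U(q)(1-q)^{|U|}=1.\tag{5}$$
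For $q\le q'$, we obtain a $q$-sample by keeping each element of a $q'$-sample with probability $q/q'$. Therefore
$$\beta_U(q)\ge(q/q')^\delta\beta_U(q').\tag{6}$$

▶ **Lemma 4.** *For every real $j>0$, we have $|\mathcal V_j|\le e(j+1)^\delta$.*

**Proof.** Put $q=1/(j+1)$. By (6) with $q'=1$, each $U\in\mathcal V_j$ contributes at least $q^\delta(1-q)^j\ge q^\delta/e$ to (5). ◀

▶ **Lemma 5.** *If $r\ge16\delta^2$, $k\ge1$ and $t\ge k+\delta$, then*
$$\Pr[pW_k(R)\ge t]\le8\Big(\frac{et}{\delta}\Big)^{\delta}\exp\Big(-\frac{(t-k)^2}{2t}\Big).$$

**Proof.** Call a set $T$ *bad* if it contains a basis for some $U$ with $|U|\ge t/p$ and $|U\cap T|\le k$. We have to bound the probability that $R$ is bad.

First let $T$ be a $p$-sample. Put $z=k/t$, $q=p\delta/t$ and $c=p(t-k-\delta)/t\ge0$. Then $1-p+pz=1-q-c\le(1-q)e^{-c}$. For $|U|\ge t/p$, Markov's inequality for $z^{|U\cap T|}$ yields
$$\Pr[|U\cap T|\le k]\le z^{-k}(1-p+pz)^{|U|}\le z^{-k}e^{k+\delta-t}(1-q)^{|U|}.$$
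This event is independent of whether $T$ contains a basis for $U$. Multiply by $\beta_U(p)\le(t/\delta)^\delta\beta_U(q)$ and sum over $U$. By (5),
$$\Pr[T\text{ bad}]\le(et/\delta)^\delta(t/k)^ke^{k-t}.$$
Moreover, $k\ln(t/k)+k-t=-\int_k^t\frac{x-k}{x}\,dx\le-\frac{(t-k)^2}{2t}$.

To pass to $R$, order $H$ at random. Let $R$ consist of the first $r$ elements and $T$ of the first $N$, where $N\sim\operatorname{Bin}(n,p)$ is independent of the order. The integer mean $r$ is a median of $N$ [11]. Together with Chebyshev's inequality, this gives $\Pr[r-2\sqrt r\le N\le r]\ge1/4$.

Condition on such an $N$ and on a bad $R$, and fix a basis witnessing that $R$ is bad. It lies in $T$ with probability at least $1-2\delta/\sqrt r\ge1/2$, and then $T\subseteq R$ is bad too. Hence $\Pr[T\text{ bad}]\ge\frac18\Pr[R\text{ bad}]$. ◀

▶ **Theorem 6.** *Fix $\delta\ge1$. For all violator spaces of dimension at most $\delta$ and all $n\ge r>k$,*
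$$\mathbb E\big[\max\{0,\ pW_k(R)-k-\sqrt{2\delta}\,\lambda\}\big]=O\big(\sqrt{k/\ln k}\big).$$
*In particular, every rule satisfies $\mathbb E|V_{P_k}(R)|\le\frac nr\big(k+(1+o(1))\sqrt{2\delta k\ln k}\big)$.*

**Proof.** Put $y_0=\sqrt{2\delta}\,\lambda$, and let $k\ge16\delta^2$ be so large that $4\delta\le y_0\le k$. For $y\ge y_0$, Lemma 5 gives $\Pr[pW_k(R)\ge k+y]=O(e^{-\varphi(y)})$, where
$$\varphi(y)=\frac{y^2}{2(k+y)}-\delta\ln(k+y).$$
We have $\varphi(y_0)=o(1)$. For $y\ge y_0$,
$$\varphi'(y)\ge\frac{y/2-\delta}{k+y}\ge\frac{y}{4(k+y)}\ge\frac{y_0}{8k}.$$
The integral of the tail over $y\ge y_0$ is therefore $O(k/y_0)$. ◀

## 4 An Upper Bound for Nondegenerate Violator Spaces

We now replace $\delta$ by $\delta-1$. In this section, $(H,V)$ is nondegenerate and has dimension at most $\delta$, where $\delta\ge1$. The *distance* of two sets is the size of their symmetric difference.

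### 4.1 Violator Sets Are Connected

In a nondegenerate LP-type problem, Matoušek [12] connects every basis to the optimal one by a path that loses one violator in each step. His argument uses the objective function. The following weaker property holds without one. Its proof starts from the fact that the space partitions $2^H$ into intervals [2].

▶ **Lemma 7.** *Join two members of $\mathcal V$ if their distance is at most $2\delta$. The resulting graph is connected.*

**Proof.** For $U\in\mathcal V$, consider the multilinear polynomial
$$f_U(z)=\prod_{h\in U}z_h\prod_{h\in B_U}(1-z_h).$$
If $z$ is the indicator vector of $H\setminus G$, then by (2), $f_U(z)$ is $1$ for $U=V(G)$ and $0$ otherwise. A multilinear polynomial is determined by its values on $\{0,1\}^H$, so $\sum_Uf_U=1$ identically.

The monomials of $f_U$ are indexed by the sets $U\cup A$ with $A\subseteq B_U$. If $f_U$ and $f_{U'}$ share a monomial, then $U\setminus U'\subseteq B_{U'}$ and $U'\setminus U\subseteq B_U$, so the distance is at most $2\delta$. Thus different components share no monomial.

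It follows that the sum of the $f_U$ over each component is constant, and that at most one of these constants is nonzero. But every $f_U$ is positive at $(\frac12,\dots,\frac12)$. Hence there is only one component. ◀

▶ **Lemma 8.** *For $0<a\le j$, there is a family $\mathcal N\subseteq\mathcal V_j$ with*
$$|\mathcal N|\le1+\frac{4e\delta(2j+1)^\delta}{a}$$
*such that every member of $\mathcal V_j$ is within distance $a$ of a member of $\mathcal N$.*

**Proof.** Take a maximal subfamily $\mathcal N$ of $\mathcal V_j$ with all pairwise distances greater than $a$. It has the covering property, and we may assume $|\mathcal N|\ge2$.

By Lemma 7, each $U\in\mathcal N$ starts a simple path to another member of $\mathcal N$. This path has more than $a/(2\delta)$ edges, and its first $\lfloor a/(4\delta)\rfloor+1$ vertices lie within distance $a/2$ of $U$. The balls in $\mathcal V$ of radius $a/2$ around the members of $\mathcal N$ are disjoint and contained in $\mathcal V_{2j}$. So $|\mathcal N|\,a/(4\delta)\le|\mathcal V_{2j}|$, and Lemma 4 applies. ◀

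### 4.2 Dense Samples

We first treat samples that contain a constant fraction of all constraints, by chaining in two steps.

▶ **Lemma 9.** *Fix $\delta$ and $\eta\in(0,1)$. If $p\ge\eta$, then with probability $1-o(1)$,*
$$pW_k(R)\le k+y_1,\qquad\text{where } y_1=\Big(\sqrt{2(\delta-1)}+5\sqrt{\eta(\delta+1)}\Big)\lambda.$$

**Proof.** For $A\subseteq H$, let $\Delta(A)=p|A|-|A\cap R|$. Put $j=(1+\eta)k/p$ and $a=\eta k/p$. Both are $\Theta(k)$, so Lemma 8 provides a family $\mathcal N$ of size $O(k^{\delta-1})$. For each $U\in\mathcal V_j$, fix some $U'\in\mathcal N$ within distance $a$. We claim that each of the following holds with probability $1-o(1)$.

1. Every $U\in\mathcal V$ with $|U\cap R|\le k$ belongs to $\mathcal V_j$.
2. Every $U'\in\mathcal N$ satisfies $\Delta(U')\le\sqrt{2(1+\eta)(\delta-1+\eta)}\,\lambda$.
3. For every $U\in\mathcal V_j$, both $|\Delta(U\setminus U')|$ and $|\Delta(U'\setminus U)|$ are at most $\sqrt{3\eta(\delta+1)}\,\lambda$.

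For the first claim, let $|U|=u>j$. Then $|U\cap R|\le k$ implies $\Delta(U)\ge\eta pu/2$, which by (3) has probability at most $e^{-\eta^3u/8}$. By Lemma 4, the total failure probability is at most $\sum_{u>k}e(u+1)^\delta e^{-\eta^3u/8}=o(1)$.

For the second, apply (3) with $m=(1+\eta)k$. Each of the $O(k^{\delta-1})$ sets fails with probability at most $k^{-(\delta-1+\eta)}$.

For the third, apply (3) with $m=\eta k$. Each of the $O(k^\delta)$ sets fails with probability at most $2k^{-(\delta+1)}$.

If all three hold, then every $U\in\mathcal V$ with $|U\cap R|\le k$ satisfies
$$p|U|-k\le\Delta(U)=\Delta(U')+\Delta(U\setminus U')-\Delta(U'\setminus U)\le y_1.$$
The last step uses $2(1+\eta)(\delta-1+\eta)\le2(\delta-1)+2\eta(\delta+1)$ and $\sqrt2+2\sqrt3<5$. ◀

### 4.3 Arbitrary Samples

A sparse sample can be drawn in two stages. Lemma 9 controls the second stage, and the first stage fluctuates so little that Lemma 5 suffices for it.

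▶ **Theorem 10.** *Fix $\delta\ge1$. For all nondegenerate violator spaces of dimension at most $\delta$, all $n\ge r>k$ and all rules,*
$$\mathbb E|V_{P_k}(R)|\le\frac nr\Big(k+\big(\sqrt{2(\delta-1)}+o(1)\big)\sqrt{k\ln k}\Big).$$

**Proof.** Fix an integer $L\ge2$ and put $\eta=1/L$. We first show that with probability $1-o(1)$,
$$pW_k(R)\le k+y_2,\qquad\text{where }y_2=\Big(\sqrt{2(\delta-1)}+7\sqrt{\eta(\delta+1)}\Big)\lambda.\tag{7}$$
If $n\le Lr$, this follows from Lemma 9. Otherwise, draw a uniformly random set $S\subseteq H$ of size $Lr$, and then draw $R$ from $S$. Put $k'=\lfloor L(k+y_1)\rfloor=(1+o(1))Lk$.

Condition on $S$ and apply Lemma 9 to the restriction to $S$. With probability $1-o(1)$, every $G\subseteq R$ with $|V(G)\cap R|\le k$ satisfies $|V(G)\cap S|\le k'$. In that case $W_k(R)\le W_{k'}(S)$, both taken in $(H,V)$.

Next apply Lemma 5 to $S$ and $k'$. With probability $1-o(1)$,
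$$Lp\,W_{k'}(S)\le k'+\sqrt{3\delta k'\ln k'}.$$
After division by $L$, the right-hand side is at most $k+y_1+(1+o(1))\sqrt{3\delta\eta}\,\lambda$. This proves (7).

Let $I$ be the indicator that (7) fails, and let $y_0=\sqrt{2\delta}\,\lambda$. Then always
$$pW_k(R)\le k+y_2+y_0I+\max\{0,\ pW_k(R)-k-y_0\}.$$
By Theorem 6, the right-hand side has expectation $k+y_2+o(\lambda)$. Since $L$ was arbitrary, the theorem follows. ◀

## 5 Matching Lower Bounds for LP-type Problems

We say that a set of constraints has *weight* $a>0$ if it has $\lceil a/p\rceil+1$ elements. Fix finitely many weights and let $r\to\infty$ and $n/r\to\infty$. Then $H$ has room for disjoint sets of these weights. The numbers of sampled elements in them converge jointly to independent Poisson variables whose means are the weights.

For each $k$, our constructions use finitely many such sets, and the events we consider depend only on these numbers. We may therefore compute their probabilities in the Poisson limit. Recall also that some rule attains $W_k$.

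### 5.1 Degenerate Problems

▶ **Definition 11.** Let $\delta\ge2$ and $X\subseteq H$. Let $\mathcal T$ be a family of subsets of $X$, of sizes between $2$ and $\delta$, such that every $(\delta+1)$-subset of $X$ contains a member of $\mathcal T$. For each $x\in X$, let $Q_x\subseteq H\setminus X$. A set is *blocked* if it contains a member of $\mathcal T$, or a pair $\{x,h\}$ with $x\in X$ and $h\in Q_x$. The *blocking problem* is given by
$$\omega(G)=\begin{cases}\delta+1&\text{if $G$ is blocked,}\\ |G\cap X|&\text{otherwise.}\end{cases}$$

The simplest instance is an abstract square, with $X=H$ the corners and $\mathcal T$ the diagonals. The sets $Q_x$ are what a removal rule will exploit.

▶ **Lemma 12.** *The blocking problem is an LP-type problem of dimension at most $\delta$. For unblocked $G$,*
$$V(G)=(X\setminus G)\cup\bigcup_{x\in G\cap X}Q_x.$$

**Proof.** An unblocked set has at most $\delta$ elements in $X$, and supersets of blocked sets are blocked. So $\omega$ is monotone.

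Let $G$ be unblocked. Adding an element of $X\setminus G$ increases $\omega$. Adding $h\notin X$ does so exactly if $h\in Q_x$ for some $x\in G\cap X$. This proves the formula.

If $F\subseteq G$ have the same value, then either both are blocked and have no violators, or both are unblocked and $F\cap X=G\cap X$. In either case $V(F)=V(G)$, which gives the second axiom.

Finally, a blocked set has a blocked subset of size at most $\delta$, and an unblocked $G$ has the same value as $G\cap X$. This bounds the dimension. ◀

▶ **Theorem 13.** *Fix $\delta\ge2$ and $\varepsilon\in(0,1/2)$. Let $k$ be sufficiently large, and let $r$ and $n/r$ be sufficiently large in terms of $k$. Then there are an LP-type problem of dimension $\delta$ and a rule with*
$$\mathbb E|V_{P_k}(R)|\ge\frac nr\Big(k+(1-2\varepsilon)\sqrt{2\delta k\ln k}\Big).$$

**Proof.** Put
$$b=\Big\lfloor\frac{k}{\ln^2k}\Big\rfloor,\qquad y=(1-\varepsilon)\sqrt{2/\delta}\,\lambda,\qquad u=\frac{k-\sqrt k}{\delta}-b+y.$$
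Let $X$ have $\delta$ disjoint parts, each made of $b$ disjoint *cells* of weight $1$. Let $\mathcal T$ consist of all pairs within a part. To each cell we attach a set of weight $u$, which serves as $Q_x$ for all $x$ in that cell. The attached sets are disjoint from each other and from $X$.

Call a cell *good* if it meets $R$ and its attached set contains at most $u-y$ elements of $R$. Since $u=(1+o(1))k/\delta$, (4) shows that a cell is good with probability at least $k^{-(1-\varepsilon)^2-o(1)}$. The cells are independent and $b=k^{1-o(1)}$. Hence every part has a good cell with probability $1-o(1/k)$. By (3), also $|X\cap R|\le\delta b+\sqrt k$ with probability $1-o(1/k)$.

If both events occur, form $B\subseteq R$ by taking from each part one element of a good cell. This set is unblocked, and it is a basis of size $\delta$. By Lemma 12,
$$|V(B)\cap R|\le\delta b+\sqrt k+\delta(u-y)=k,$$
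while
$$p|V(B)|\ge\delta b+\delta u=k-\sqrt k+(1-\varepsilon)\sqrt{2\delta}\,\lambda.$$
So $pW_k(R)$ is at least this large with probability $1-o(1/k)$, and the claim follows. ◀

In this problem, two bases that use different cells have violator sets at distance $\Omega(k/p)$. Thus the $b^\delta$ choices of cells do not cluster, in contrast to Lemma 8.

### 5.2 Nondegenerate Problems

Here we use a lexicographic construction. The first $\delta-1$ basis elements select an order, and the last one is the minimum in that order.

▶ **Theorem 14.** *Under the assumptions of Theorem 13, there are a nondegenerate LP-type problem of dimension $\delta$ and a rule with*
$$\mathbb E|V_{P_k}(R)|\ge\frac nr\Big(k+(1-2\varepsilon)\sqrt{2(\delta-1)k\ln k}\Big).$$

**Proof.** Let $b$ be as before, and put
$$d=\delta-1,\qquad y=(1-\varepsilon)\sqrt{2d}\,\lambda,\qquad t=k+y-d(\sqrt k+1).$$
Partition $H$ into $X_1,\dots,X_\delta$. For $i\le d$, the part $X_i$ is linearly ordered and consists of $b$ consecutive cells of weight $1$. For $\tau\in[b]^d$, choose pairwise disjoint sets $Q_\tau\subseteq X_\delta$ of weights
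$$u_\tau=t-\sum_{i\le d}(\tau_i-1)=(1+o(1))k.$$
Let $<_\tau$ be an order on $X_\delta$ that begins with $Q_\tau$.

For $G\subseteq H$ and $i\le d$, let $x_i(G)$ be the first element of $G\cap X_i$. Let $\tau_i(G)$ be the number of its cell, or $1$ if there is no such element. Let $x_\delta(G)$ be the first element of $G\cap X_\delta$ under $<_{\tau(G)}$. Define $\omega(G)$ as the vector of the negated positions of $x_1(G),\dots,x_\delta(G)$ in these orders, with $-\infty$ for a missing element. Vectors are compared lexicographically.

The first $d$ coordinates are monotone in $G$, and so is the last one as long as the others are unchanged. Hence $\omega$ is monotone. In each part, the violators are the elements preceding $x_i(G)$, or all elements if $x_i(G)$ is missing. So $\omega(G)$ determines $V(G)$, and the problem is of LP-type. A subset of $G$ has value $\omega(G)$ exactly if it contains all existing $x_i(G)$. The problem is therefore nondegenerate of dimension $\delta$.

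By (3), the following holds with probability $1-o(1/k)$ for all $i\le d$. At least $b/2$ cells of $X_i$ meet $R$, and for every $j$, the first $j$ cells contain at most $j+\sqrt k$ elements of $R$. There are then $k^{d-o(1)}$ tuples $\tau$ all of whose cells meet $R$. By (4), each of them independently satisfies $|Q_\tau\cap R|\le u_\tau-y$ with probability at least $k^{-(1-\varepsilon)^2d-o(1)}$. So one of them does with probability $1-o(1/k)$.

For this $\tau$, let $G$ consist of one sampled element from each of its $d$ cells, together with $(R\cap X_\delta)\setminus Q_\tau$. Then
$$|V(G)\cap R|\le\sum_{i\le d}(\tau_i+\sqrt k)+u_\tau-y=k,\qquad p|V(G)|\ge\sum_{i\le d}(\tau_i-1)+u_\tau=t.$$
Thus $pW_k(R)\ge t$ with probability $1-o(1/k)$. ◀

Theorems 6, 10, 13 and 14 together establish the table in the introduction.

## 6 A Tail Bound for LP-type Problems

With an objective function, one extra dimension also gives a bound that is not asymptotic. It is the analogue of (1) with $d=\delta+1$, and it does not require the removed constraints to be violated. The case $k=0$ is due to Calafiore [3]. The proof combines two rank arguments. One is the classical method for skew set-pair inequalities [15], and the other follows Kalai's use of exterior algebra [16].

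▶ **Theorem 15.** *Consider an LP-type problem of dimension at most $\delta$. Let $r\ge k+\delta$ and $1\le s\le n-r$, and fix any $M\subseteq H$ with $|M|=s+k+\delta$. Then every rule satisfies*
$$\Pr\big[|V_{P_k}(R)\setminus R|\ge s\big]\le\binom{k+\delta}{k}\Pr\big[|R\cap M|\le k+\delta\big].$$

**Proof.** Identify $H$ with $[n]$ and $M$ with $[m]$. Let $\mathcal R$ be the family of $r$-sets in the event on the left. For $R\in\mathcal R$, put
$$K_R=V_{P_k}(R)\cap R,\qquad G_R=R\setminus K_R.$$
Then $|K_R|\le k$, and $V(G_R)=V_{P_k}(R)$ by locality. Choose a basis $B_R$ of $G_R$ and an $s$-set $U_R\subseteq V(G_R)\setminus R$. We construct two real matrices indexed by $\mathcal R\times\mathcal R$.

*The first matrix.* Let $g_R(x)=x^{\delta-|B_R|}\prod_{h\in B_R}(x-h)$, and set
$$A_1(R,R')=\prod_{h\in K_{R'}}g_R(h).$$
This entry is nonzero exactly if $B_R\cap K_{R'}=\emptyset$, and in particular on the diagonal. For fixed $R'$, it is a polynomial of degree at most $k$ in the $\delta$ lower coefficients of $g_R$. Hence $\operatorname{rank}A_1\le\binom{k+\delta}k$.

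*The second matrix.* Let $E\subseteq\mathbb R^n$ be the $m$-dimensional space of evaluation vectors on $[n]$ of polynomials of degree less than $m$. Since $|B_R\cup K_R\cup U_R|\le m$, for each $h\in U_R$ there is a vector in $E$ that is $1$ at $h$ and $0$ on the rest of this set. Let $\gamma_R\in\bigwedge^sE$ be the wedge product of these $s$ vectors.

Write $e_I$ for the standard basis elements of $\bigwedge\mathbb R^n$. For $z\in\bigwedge^r\mathbb R^n$, let $\phi_R(z)$ be the coefficient of $e_{R\cup U_R}$ in $z\wedge\gamma_R$. Set
$$A_2(R,R')=\phi_R(e_{R'}).$$
The diagonal entries are $\pm1$. No term of $\gamma_R$ involves a coordinate in $B_R\cup K_R$, so a nonzero entry requires
$$B_R\cup K_R\subseteq R'\subseteq R\cup U_R.\tag{8}$$
Take a basis $v_1,\dots,v_n$ of $\mathbb R^n$ whose first $m$ vectors span $E$, and let $v_I$ be the corresponding wedge products. If $|I\cap[m]|>k+\delta=m-s$, then $v_I\wedge\gamma_R=0$. All functionals $\phi_R$ therefore vanish on these $v_I$, and
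$$\operatorname{rank}A_2\le\big|\{I\subseteq[n]:|I|=r,\ |I\cap[m]|\le k+\delta\}\big|.$$

*Their entrywise product is nonsingular.* Suppose that both entries at $(R,R')$ are nonzero and $R\ne R'$. Then $B_R\subseteq G_{R'}$, so $\omega(G_R)\le\omega(G_{R'})$. If equality holds, then $V(G_{R'})=V(B_R)=V(G_R)$. By (8), the set $K_{R'}=V(G_R)\cap R'$ then contains both $K_R$ and the nonempty set $R'\setminus R$. So $|K_{R'}|>|K_R|$.

Sort $\mathcal R$ lexicographically by $(\omega(G_R),|K_R|)$. The entrywise product becomes triangular with nonzero diagonal. It is a submatrix of $A_1\otimes A_2$, so $|\mathcal R|\le\operatorname{rank}A_1\cdot\operatorname{rank}A_2$. Division by $\binom nr$ completes the proof. ◀

Let $\pi_\delta$ be the limit, as $b\to\infty$, of the largest edge density of a $\delta$-uniform hypergraph on $b$ vertices without a complete subhypergraph on $\delta+1$ vertices. For $\delta\ge2$ it is known that $\pi_\delta\ge1/2$ (see [3]) and $\pi_\delta=1-O(1/\delta)$ [14]. Calafiore [3] obtained this density in his lower bound for $k=0$. The sets $Q_x$ let us recover the factor $\binom{k+\delta}k$ as well.

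▶ **Lemma 16.** *Fix $\delta\ge2$, $k\ge0$ and $\varepsilon>0$. Let $t$ be sufficiently large, let $r$ and $n/r$ be sufficiently large in terms of $t$, and put $s=\lceil tn/r\rceil$. Then some LP-type problem of dimension $\delta$ and some rule attain at least $\pi_\delta-\varepsilon$ times the bound of Theorem 15.*

**Proof.** Here $o(1)$ refers to $t\to\infty$. In the Poisson limit, the bound is $(1+o(1))\,t^{k+\delta}e^{-t}/(k!\,\delta!)$.

Put $b=\lceil t\rceil$, $u=\sqrt t$ and $w=(t-\delta u)/b=1-o(1)$. Let $\mathcal E$ be an extremal hypergraph on $[b]$. Form a blocking problem in which $X$ has $b$ cells of weight $w$, with disjoint attached sets of weight $u$. Let $\mathcal T$ contain the pairs within a cell, and the $\delta$-sets whose $\delta$ distinct cells form a non-edge. Every $(\delta+1)$-subset of $X$ contains one of these.

For $I\in\mathcal E$ and a $k$-set $J\subseteq[b]\setminus I$, consider the following event.

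- The sample has exactly one element in each cell of $I\cup J$ and no other element in $X$.
- It misses the sets attached to $I$ and meets each set attached to $J$.

These events are pairwise disjoint. On such an event, remove the $k$ elements in the cells of $J$. The remainder is unblocked, and by Lemma 12 it has at least $(bw+\delta u)/p=t/p$ violators outside $R$. The total probability in the limit is
$$|\mathcal E|\binom{b-\delta}{k}w^{k+\delta}e^{-t}(1-e^{-u})^k=(\pi_\delta+o(1))\frac{t^{k+\delta}e^{-t}}{k!\,\delta!}.\qquad◀$$

Finally, Theorem 15 does not extend to violator spaces. A cyclic example in [3] refutes a related bound, in which only the basis of the sample is required to be small. In our example all bases are small.

▶ **Lemma 17.** *For every $\delta\ge4$, there is a violator space of dimension $\delta$ with $n=2\delta$ for which the inequality of Theorem 15 fails at $k=0$, $s=2$, $r=n-2$.*

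**Proof.** Biró, Howard, Keller, Trotter and Young [1] proved that the nonempty subsets of a $\delta$-set can be partitioned into intervals $[C,D]$ with $|D|\ge\delta/2$. Split $H$ into two $\delta$-sets $H_1,H_2$, and fix such a partition for each.

If $G$ contains $H_1$ or $H_2$, put $V(G)=\emptyset$. Otherwise let $[C_i,D_i]$ be the interval containing $H_i\setminus G$, and put $V(G)=C_1\cup C_2$. Consistency is clear. In the second case, adding nonviolators keeps both sets $H_i\setminus G$ in their intervals, so locality holds.

In the first case, $H_1$ or $H_2$ is a basis of $G$. In the second, $(H_1\setminus D_1)\cup(H_2\setminus D_2)$ is a subset of $G$ of size at most $\delta$ with the same violators. So the dimension is $\delta$.

Each of the $\delta^2$ sets that miss exactly one element from each half has two violators. The inequality would allow only $\binom{\delta+2}2$ such sets, which is less than $\delta^2$ for $\delta\ge4$. ◀

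## References

1. C. Biró, D. M. Howard, M. T. Keller, W. T. Trotter, and S. J. Young. Interval partitions and Stanley depth. *J. Combin. Theory Ser. A*, 117:475–482, 2010.
2. Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Comput. Geom.*, 44:70–81, 2011.
3. G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.
4. M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148:257–280, 2011.
5. B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.
6. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.
7. B. Gärtner, J. Lengler, and M. Szedlák. Random sampling with removal. In *Proc. SoCG 2016*, LIPIcs 51, 40:1–40:16. Journal version with K. L. Clarkson: *Discrete Comput. Geom.*, 64, 2020.
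8. B. Gärtner, J. Matoušek, L. Rüst, and P. Škovroň. Violator spaces: Structure and algorithms. *Discrete Appl. Math.*, 156:2124–2141, 2008.
9. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.
10. S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs.* Wiley, 2000.
11. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 34:13–18, 1980.
12. J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 14:365–384, 1995.
13. J. Matoušek. Removing degeneracy in LP-type problems revisited. *Discrete Comput. Geom.*, 42:517–526, 2009.
14. O. Pikhurko. Constructions of Turán systems that are tight up to a multiplicative constant. *Adv. Math.*, 464, 2025.
15. P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 3:125–127, 1982.
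16. G. Kalai. Intersection patterns of convex sets. *Israel J. Math.*, 48:161–174, 1984.
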